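\documentclass[leqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tM}{\widetilde M}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title[Short Convergence Proofs for Convex-Composite Optimization]{Short Convergence Proofs for Descent Methods in Convex-Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Burke and Engle's global convergence theorem for a convex-composite trust-region method. Evaluating two Gauss-Newton models at one point removes the need for any continuity of the stationarity measure, and with it two of the Lipschitz hypotheses. We also prove their weak Wolfe theorem without a nonsmooth mean-value theorem, and correct the series in their backtracking theorem.
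\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the global convergence of descent methods for
\begin{equation}\tag{$\mathcal P$}\label{P}
\operatorname*{minimize}_{x\in\R^n}\quad f(x):=h(c(x))+g(x).
\end{equation}
The data are a $\mathcal C^1$ map $c:\R^n\to\R^m$, a finite convex function $h$, and a closed proper convex function $g$. At an iterate $x^k$, the methods work with the Gauss-Newton subproblem
\begin{equation}\tag{$\mathcal P_k$}\label{Pk}
\operatorname*{minimize}_{\norm d\le\eta_k}\quad \Delta f(x^k;d):=h(c(x^k)+\nabla c(x^k)d)+g(x^k+d)-f(x^k).
\end{equation}
Building on \cite{B}, Burke and Engle \cite{BE} give a convergence theorem for each of three strategies: backtracking, a weak Wolfe line search, and trust regions. We take the last, \cite[Theorem 6.1]{BE}, as the main theorem. It asserts that the stationarity measure $\chi(x):=-\min_{\norm d\le1}\Delta f(x;d)$ tends to zero along the whole sequence of iterates, unless the method stops or $f(x^k)\to-\infty$. Our proof consists of Lemmas \ref{lem:error} and \ref{lem:compare} and the argument following Theorem \ref{thm:TR}. It does not use Sections \ref{sec:BT} and \ref{sec:WW}.

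The standard route to such a theorem comes from the smooth theory of Powell \cite{P}, Thomas \cite{T}, and Shultz, Schnabel and Byrd \cite{SSB}; see \cite[Section 6.4]{CGT}. One shows that $\liminf\chi(x^k)=0$, proves separately that $\chi$ is uniformly continuous, and then rules out repeated passages between two levels of $\chi$. In \cite{BE} this takes a Lipschitz lemma for $\chi$, two stopping indices, and a case analysis. A concise recent version, for a smooth function plus a convex one, is given by Antil \cite[Theorem 4.6]{A}; it also rests on Lipschitz continuity of the measure. Manns \cite{M} allows discontinuous measures, under the assumption that their jumps are compensated by a fixed predicted decrease.

We keep two classical observations: small steps are accepted where $\chi$ is large, and the radii of the steps accepted there are summable (compare \cite{BSV}). The continuity lemma and the two-level argument are replaced by one inequality,
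\[
t\chi(x)\le\chi(z)+f(x)-f(z)+o(t)\qquad\text{for }\norm{x-z}\le t.
\]
It follows in one line from the model error bound that is needed for the acceptance test anyway. The term $f(x)-f(z)$ does not have to be estimated, because the values $f(x^k)$ converge. As a result, $c$ and $g$ need not be Lipschitz, and $\chi$ may be discontinuous. The idea of arguing from a two-sided model error bound alone is that of Drusvyatskiy, Ioffe and Lewis \cite{DIL}, who combine it with Ekeland's principle to locate nearly stationary points.

We treat the two line search theorems as well. For the weak Wolfe method, an adaptation of the line search of Lewis and Overton \cite{LO}, the same error bound gives termination of the bisection directly, and we obtain \cite[Theorem 5.1]{BE} in full. Two statements in \cite{BE} need correction. The series in the backtracking theorem can diverge (Remark \ref{rem:BT}). The set on which $h$ is assumed Lipschitz in the trust-region theorem is misprinted, and we use the set required by the proofs there (Remarks \ref{rem:A} and \ref{rem:example}).

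\section{Notation}

The spaces $\R^n$ and $\R^m$ carry arbitrary norms, with closed unit balls $\bB$, and Jacobians carry the induced norm. We write $\dom g:=\{x\mid g(x)<\infty\}$, and $\cL:=\{x\mid f(x)\le f(x^0)\}$ for a starting point $x^0\in\dom g$. The function $f$ is lower semicontinuous, with domain $\dom g$. A point $x\in\dom g$ is \emph{stationary} if
\[
0\in\nabla c(x)^\top\partial h(c(x))+\partial g(x).
\]

We use two textbook facts. First, a finite convex function on $\R^m$ is Lipschitz on bounded sets \cite[Theorem 10.4]{R}. Second, because $h$ is finite, the set displayed above is the subdifferential of the convex function $\Delta f(x;\cdot)$ at $0$ \cite[Theorems 23.8 and 23.9]{R}. Thus $x$ is stationary exactly when $\Delta f(x;d)\ge0$ for all $d$.

\section{Properties of the Gauss-Newton Model}

Let $x\in\dom g$. The function $\Delta f(x;\cdot)$ is closed and convex, vanishes at $0$, and is finite at $d$ exactly when $x+d\in\dom g$. Hence the minimum defining $\chi(x)$ is attained, $0\le\chi(x)<\infty$, and
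\begin{equation}\label{eq:scale}
\Delta f(x;td)\le t\,\Delta f(x;d)\qquad(0<t\le1).
\end{equation}

\begin{definition}
The \emph{model error} on a nonempty set $X\subset\dom g$ is the nondecreasing function
\[
\omega_X(t):=\sup\bigl\{|f(x+d)-f(x)-\Delta f(x;d)|\ :\ x\in X,\ x+d\in\dom g,\ \norm d\le t\bigr\}.
\]
\end{definition}

For unbounded $X$ we control this error by the following hypothesis.

\medskip
\noindent\textbf{Assumption A.} The Jacobian $\nabla c$ is uniformly continuous on $\dom g$, and for some $\rho>0$ the function $h$ is Lipschitz on
\[
Y_\rho:=\{c(x)+\nabla c(x)d\mid x\in\dom g,\ x+d\in\dom g,\ \norm d\le\rho\}.
\]

\begin{lemma}\label{lem:error}
If Assumption A holds, or if $X$ is bounded, then $\omega_X(t)=o(t)$ as $t\searrow0$.
\end{lemma}

\begin{proof}
Let $x,x+d\in\dom g$. The terms involving $g$ cancel, so the error is the difference of the values of $h$ at $c(x+d)$ and at $c(x)+\nabla c(x)d$. If $h$ is $L_h$-Lipschitz on a set containing these two points, then
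\begin{equation}\label{eq:taylor}
|f(x+d)-f(x)-\Delta f(x;d)|\le L_h\norm d\int_0^1\norm{\nabla c(x+sd)-\nabla c(x)}\,ds.
\end{equation}
Under Assumption A, for $\norm d\le\rho$, both points lie in $Y_\rho$ and $x+sd\in\dom g$. So one constant $L_h$ serves, and the integral tends to $0$ with $\norm d$, uniformly in $x$. If $X$ is bounded and $\norm d\le1$, the same is true because $h$ is Lipschitz, and $\nabla c$ uniformly continuous, on bounded sets.
\end{proof}

The next lemma is the key to the trust-region theorem.

\begin{lemma}\label{lem:compare}
Let $0<t\le\frac12$, and let $x,z\in X$ satisfy $\norm{x-z}\le t$. Then
\[
t\chi(x)\le\chi(z)+f(x)-f(z)+2\omega_X(2t).
\]
\end{lemma}

\begin{proof}
Choose $d\in\bB$ with $\Delta f(x;d)=-\chi(x)$. The point $y:=x+td$ lies in $\dom g$, and $\norm{y-z}\le2t\le1$. Bound $f(y)$ from below by the model at $z$, and from above by the model at $x$ and \eqref{eq:scale}:
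\[
f(z)-\chi(z)-\omega_X(2t)\ \le\ f(y)\ \le\ f(x)-t\chi(x)+\omega_X(2t).\qedhere
\]
\end{proof}

The last lemma is used only for statements about cluster points. It replaces the epi-convergence argument of \cite[Lemma 3.2]{BE}.

\begin{lemma}\label{lem:cluster}
Let $x^k\in\cL$ converge to $\bar x$. If $\min_{\norm d\le\eta}\Delta f(x^k;d)\to0$ for some $\eta>0$, then $\bar x$ is stationary.
\end{lemma}

\begin{proof}
We have $f(\bar x)\le\liminf f(x^k)<\infty$. If $\norm d<\eta$, then $\norm{\bar x+d-x^k}\le\eta$ for large $k$, so
\begin{align*}
0&\le\limsup_k\Delta f(x^k;\bar x+d-x^k)\\
&=h(c(\bar x)+\nabla c(\bar x)d)+g(\bar x+d)-\liminf_k f(x^k)\le\Delta f(\bar x;d).
\end{align*}
By \eqref{eq:scale}, the inequality $\Delta f(\bar x;d)\ge0$ extends to all $d$.
\end{proof}

\section{The Backtracking Line Search}\label{sec:BT}

This section follows the standard step size argument, as does \cite{BE}. Its purpose is to record the conclusion that the argument supports.

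\begin{algo}[Backtracking]\label{alg:BT}
Fix $x^0\in\dom g$ and $\sigma_1,\theta\in(0,1)$. For $k=0,1,\dots$:
\begin{enumerate}[label=\arabic*.]
\item Stop if $x^k$ is stationary. Otherwise choose $d^k$ with $a_k:=-\Delta f(x^k;d^k)>0$.
\item Let $t_k$ be the first $t$ among $1,\theta,\theta^2,\dots$ with $f(x^k+td^k)\le f(x^k)-\sigma_1ta_k$.
\item Put $x^{k+1}:=x^k+t_kd^k$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:BT}
In Algorithm \ref{alg:BT}, assume that $\norm{d^k}\le M$ for all $k$, that $\norm{\nabla c}\le\tM$ on $\cL$, that $\nabla c$ is Lipschitz on $\cL+M\bB$, and that $h$ is Lipschitz on $c(\cL+M\bB)+M\tM\bB$. Then at least one of these alternatives holds:
\begin{enumerate}[label=(\alph*)]
\item the method stops at a stationary point;
\item $f(x^k)\to-\infty$;
\item $\sum_k\min\{a_k,\ a_k^2/\norm{d^k}^2\}<\infty$, and so $\Delta f(x^k;d^k)\to0$.
\end{enumerate}
\end{theorem}

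\begin{proof}
The iterates stay in $\cL$. By \eqref{eq:scale} and \eqref{eq:taylor}, there is $L>0$ such that
\[
f(x^k+td^k)-f(x^k)\le-ta_k+Lt^2\norm{d^k}^2\qquad(0<t\le1).
\]
The test in step 2 is therefore passed once $Lt\norm{d^k}^2\le(1-\sigma_1)a_k$, and
\[
t_k\ge\min\bigl\{1,\ \theta(1-\sigma_1)a_k/(L\norm{d^k}^2)\bigr\}.
\]
If (a) and (b) fail, then $\sigma_1\sum_kt_ka_k\le f(x^0)-\lim f(x^k)<\infty$. This gives the series in (c), and $\norm{d^k}\le M$ gives $a_k\to0$.
\end{proof}

\begin{remark}\label{rem:BT}
In \cite[Theorem 4.1]{BE}, alternative (c) is stated with the series $\sum_ka_k^2/\norm{d^k}^2$. That version is false. On $\R$, let $h$ and $c$ be the identity, $g=0$, $x^0=0$, and $d^k=-2^{-k}$. All hypotheses hold, every unit step is accepted, and $f(x^k)\to-2$. Yet every term of that series equals $1$.
\end{remark}

\section{The Weak Wolfe Line Search}\label{sec:WW}

\begin{definition}[{\cite[Definition 5.1]{BE}}]
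Fix $0<\sigma_1<\sigma_2<1$ and $\mu>0$. Given $x\in\dom g$ and $d$ with $a:=-\Delta f(x;d)>0$, call $t>0$ a \emph{weak Wolfe step} if
\begin{align}
f(x+td)&\le f(x)-\sigma_1ta,\tag{W1}\label{W1}\\
\Delta f(x+td;\mu d)&\ge-\sigma_2\mu a.\tag{W2}\label{W2}
\end{align}
\end{definition}

\begin{algo}[Bisection]\label{alg:bisect}
Start with $\alpha=0$, $\beta=\infty$, $t=1$, and repeat:
\begin{enumerate}[label=\arabic*.]
\item If \eqref{W1} fails, put $\beta:=t$. Otherwise, if \eqref{W2} fails, put $\alpha:=t$. Otherwise return $t$.
\item Put $t:=2t$ if $\beta=\infty$, and $t:=(\alpha+\beta)/2$ if not.
\end{enumerate}
\end{algo}

The following is \cite[Lemma 5.2]{BE}, without its continuity hypothesis on $g$.

\begin{lemma}\label{lem:bisect}
Either Algorithm \ref{alg:bisect} returns a weak Wolfe step, or it doubles $t$ forever and $f(x+2^jd)\to-\infty$.
\end{lemma}

\begin{proof}
Suppose it never returns. If $\beta$ stays infinite, then \eqref{W1} holds at every $t=2^j$, which is the second alternative. Otherwise $s:=\beta-\alpha$ tends to $0$, and the points $x+\alpha d$ form a bounded set $X\subset\dom g$. Once $s\le\min\{1,\mu\}$, inequality \eqref{eq:scale} gives
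\[
\Delta f(x+\alpha d;sd)\le-\sigma_2sa,
\]
because either $\alpha=0$ or \eqref{W2} fails at $\alpha$. Since \eqref{W1} holds at $\alpha$ and fails at $\beta$,
\[
-\sigma_1sa<f(x+\beta d)-f(x+\alpha d)\le-\sigma_2sa+\omega_X(s\norm d).
\]
Thus $\omega_X(s\norm d)>(\sigma_2-\sigma_1)as$ for arbitrarily small $s>0$, contrary to Lemma \ref{lem:error}.
\end{proof}

\begin{algo}[Weak Wolfe]\label{alg:WW}
Run Algorithm \ref{alg:BT}, but in step 2 let $t_k$ be any weak Wolfe step for $(x^k,d^k)$, for example the one found by Algorithm \ref{alg:bisect}.
\end{algo}

\begin{theorem}\label{thm:WW}
In Algorithm \ref{alg:WW}, assume that $0<\mu<1$, that $\norm{d^k}\le M$ for all $k$, and that $\norm{\nabla c}\le\tM$ on $\cL$. Assume also that
\begin{enumerate}[label=(\roman*)]
\item $c$ and $\nabla c$ have Lipschitz constants $L_c$ and $L_{\nabla c}$ on $\cL$;
\item $g$ has Lipschitz constant $L_g$ on $(\cL+\mu M\bB)\cap\dom g$;
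\item $h$ has Lipschitz constant $L_h$ on $c(\cL)+\mu M\tM\bB$.
\end{enumerate}
Then at least one of these alternatives holds:
\begin{enumerate}[label=(\alph*)]
\item the method stops at a stationary point;
\item for some $k$, Algorithm \ref{alg:bisect} doubles forever and $f(x^k+2^jd^k)\to-\infty$ as $j\to\infty$;
\item $f(x^k)\to-\infty$;
\item $\sum_k\Delta f(x^k;d^k)^2/\norm{d^k}<\infty$, and so $\Delta f(x^k;d^k)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose (a)--(c) fail. By Lemma \ref{lem:bisect} the iterates form an infinite sequence in $\cL$, and $f(x^k)$ decreases to a finite limit. We show that
\begin{equation}\label{eq:steplength}
a_k\le Kt_k\norm{d^k}
\end{equation}
with $K$ independent of $k$. Drop the index $k$. If $t>1-\mu$, then \eqref{eq:scale}, (ii) and (iii) give
\[
a\le-\frac{\Delta f(x;\mu d)}{\mu}\le(L_h\tM+L_g)\norm d\le\frac{L_h\tM+L_g}{1-\mu}\,t\norm d.
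\]
If $t\le1-\mu$, then $x+\mu d$ and $x+(t+\mu)d$ lie between $x$ and $x+d$, hence in $\dom g$. As in \cite{BE}, apply \eqref{W2} and \eqref{eq:scale}, and compare the two models term by term:
\begin{align*}
(1-\sigma_2)\mu a&\le\Delta f(x+td;\mu d)-\Delta f(x;\mu d)\\
&\le(2L_hL_c+\mu ML_hL_{\nabla c}+2L_g)\,t\norm d.
\end{align*}
This proves \eqref{eq:steplength}. Now \eqref{W1} yields
\[
a_k^2/\norm{d^k}\le Kt_ka_k\le(K/\sigma_1)\bigl(f(x^k)-f(x^{k+1})\bigr),
\]
and the right side is summable. Finally, $a_k\to0$ because $\norm{d^k}\le M$.
\end{proof}

\begin{remark}
The series in \cite[Theorem 5.1]{BE} has denominators $\norm{d^k}+\norm{d^k}^2$, so it is dominated by the series in (d).
\end{remark}

\begin{corollary}
Suppose the last alternative holds in Theorem \ref{thm:BT} or \ref{thm:WW}. Suppose also that the directions solve \eqref{Pk} approximately, in the sense that
\[
\Delta f(x^k;d^k)\le\lambda\min_{\norm d\le\eta_k}\Delta f(x^k;d)
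\]
for a fixed $\lambda\in(0,1]$. If $x^k\to\bar x$ along a subsequence on which $\eta_k\ge\eta>0$, then $\bar x$ is stationary.
\end{corollary}

\begin{proof}
On the subsequence, $-a_k/\lambda\le\min_{\norm d\le\eta}\Delta f(x^k;d)\le0$. Apply Lemma \ref{lem:cluster}.
\end{proof}

\section{The Trust-Region Method}

The method and the decrease condition below are those of \cite[Section 6]{BE}, where $\chi(x)$ is written $|\Delta^C_1f(x)|$.

\begin{algo}[Trust region]\label{alg:TR}
Fix $x^0\in\dom g$, $H_0\in\R^{n\times n}$, $\delta_0>0$, and constants $0<\gamma_1\le\gamma_2<1\le\gamma_3$ and $0<\beta_1\le\beta_2<\beta_3<1$. For $k=0,1,\dots$:
\begin{enumerate}[label=\arabic*.]
\item Let $D_k:=\{d\mid\norm d\le\delta_k,\ \Delta f(x^k;d)+\frac12d^\top H_kd<0\}$. Stop if $D_k=\emptyset$. Otherwise choose $d^k\in D_k$ and put
\[
p_k:=-\Delta f(x^k;d^k)-\tfrac12(d^k)^\top H_kd^k,\qquad r_k:=\frac{f(x^k)-f(x^k+d^k)}{p_k}.
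\]
\item Choose $\delta_{k+1}\in[\gamma_1\delta_k,\gamma_2\delta_k]$ if $r_k<\beta_2$, and $\delta_{k+1}\in[\delta_k,\gamma_3\delta_k]$ if $r_k>\beta_3$. Otherwise put $\delta_{k+1}:=\delta_k$.
\item If $r_k\ge\beta_1$, \emph{accept} the step: put $x^{k+1}:=x^k+d^k$ and choose $H_{k+1}$. Otherwise put $x^{k+1}:=x^k$ and $H_{k+1}:=H_k$.
\end{enumerate}
\end{algo}

Since $p_k>0$, every trial point $x^k+d^k$ lies in $\dom g$, and $f(x^k)$ is nonincreasing.

\begin{definition}
The steps give \emph{sufficient decrease} if for each $\epsilon>0$ there are $\kappa_1,\kappa_2>0$ such that
\begin{equation}\label{eq:SD}
p_k\ge\kappa_1\min\{\kappa_2,\delta_k\}\qquad\text{whenever }\chi(x^k)>\epsilon.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:TR}
In Algorithm \ref{alg:TR}, assume that the matrices $H_k$ are bounded and that the steps give sufficient decrease. If Assumption A holds, or if the iterates are bounded, then at least one of these alternatives holds:
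\begin{enumerate}[label=(\roman*)]
\item some $D_k$ is empty;
\item $f(x^k)\to-\infty$;
\item $\chi(x^k)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose (i) and (ii) fail, so that $f(x^k)$ decreases to a finite limit. Let $\omega$ be the model error on the set of iterates; by Lemma \ref{lem:error}, $\omega(s)=o(s)$. Fix $t\in(0,\frac12]$, take $\kappa_1,\kappa_2$ from \eqref{eq:SD} with $\epsilon=t^2$, and set
\[
J:=\{k\mid\chi(x^k)>t^2\},\qquad S:=\{k\in J\mid\text{step $k$ is accepted}\}.
\]
For $k\in S$ we have $\beta_1\kappa_1\min\{\kappa_2,\delta_k\}\le f(x^k)-f(x^{k+1})$. The right side is summable, so the minimum equals $\delta_k$ for all but finitely many $k\in S$, and
\begin{equation}\label{eq:sum}
\sum_{k\in S}\delta_k<\infty.
\end{equation}

Next, infinitely many indices lie outside $J$. Indeed, choose $B$ with $|\frac12d^\top H_kd|\le B\norm d^2$ for all $k$ and $d$. If $k\in J$ and $\delta_k\le\kappa_2$, then
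\[
1-r_k=\frac{f(x^k+d^k)-f(x^k)+p_k}{p_k}\le\frac{\omega(\delta_k)+B\delta_k^2}{\kappa_1\delta_k}.
\]
So there is $\bar\delta>0$ such that $r_k\ge\beta_2$ whenever $k\in J$ and $\delta_k\le\bar\delta$. Hence $\delta_{k+1}\ge\min\{\delta_k,\gamma_1\bar\delta\}$ for all $k\in J$. If $J$ contained all large $k$, we would have $\inf_k\delta_k>0$, and $S$ would be finite by \eqref{eq:sum}. But then every late step would be rejected, giving $\delta_{k+1}\le\gamma_2\delta_k$ and the contradiction $\delta_k\to0$.

For each $k$, let $\ell=\ell(k)$ be the first index $\ell\ge k$ outside $J$. Between $k$ and $\ell$, only steps in $S$ move the iterate. By \eqref{eq:sum}, for all large $k$,
\[
\norm{x^k-x^\ell}\le\sum_{j\in S,\ j\ge k}\delta_j\le t.
\]
Since $\chi(x^\ell)\le t^2$, Lemma \ref{lem:compare} gives
\[
t\chi(x^k)\le t^2+f(x^k)-f(x^\ell)+2\omega(2t).
\]
As $k\to\infty$, the difference $f(x^k)-f(x^\ell)$ tends to $0$. Therefore $\limsup_k\chi(x^k)\le t+2\omega(2t)/t$. Letting $t\searrow0$ proves (iii).
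\end{proof}

\begin{remark}\label{rem:A}
Theorem \ref{thm:TR} contains \cite[Theorem 6.1]{BE}. Hypothesis A1 there makes $c$, $\nabla c$ and $g$ Lipschitz on $\dom g$. Hypothesis A2 makes $h$ Lipschitz on a set printed as $g(\dom g)$, which lies in $\R$ rather than $\R^m$. The proofs of \cite[Lemmas 6.1 and 6.3]{BE} apply A2 at the linearized values $c(x)+\nabla c(x)d$, the former for all $\norm d\le1$. Thus A1 and A2, as used there, imply Assumption A with $\rho=1$.

Assumption A places no continuity requirement on $g$, and it does not make $\chi$ continuous. For example, let $h=0$ and $c=0$, and let $g(u,v)=u^2/v$ for $v>0$, with $g(0,0)=0$ and $g=\infty$ elsewhere. Then $\chi(0,0)=0$, while $\chi(s,s^2)=1$ for small $s\ne0$.
\end{remark}

\begin{remark}\label{rem:example}
One cannot repair A2 by asking only that $h$ be Lipschitz on $c(\dom g)$: the theorem would then be false. For $x\ge1$ put
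\[
w(x):=x^{-2}+\sum_{j\ge1}\max\{0,\,1-2^j|x-4^j|\},\qquad q(x):=\Bigl(x+\int_x^\infty w\Bigr)^{1/2},
\]
and extend $q$ affinely to a $\mathcal C^1$ function on $\R$. Let $c(x):=(x,q(x))$ and $h(u,v):=v^2-u$, and let $g$ be the indicator function of $[1,\infty)$. For $x\ge1$ and $x+d\ge1$,
\[
f(x)=\int_x^\infty w>0,\qquad\Delta f(x;d)=-w(x)d+q'(x)^2d^2.
\]
On $[1,\infty)$ we have $0<w\le2$, $q\ge\sqrt x$, and $|w'|=O(\sqrt x)$ almost everywhere. So $q'=(1-w)/(2q)$ satisfies $|q'|\le\frac12$, and $q''=-w'/(2q)-(q')^2/q$ is essentially bounded. This gives A1. Moreover, $h$ is Lipschitz on $c(\dom g)$, since $f$ is Lipschitz on $\dom g$ and $x$ is a coordinate of $c(x)$.

Run Algorithm \ref{alg:TR} with $x^0=\delta_0=1$, $\gamma_1=\gamma_2=\frac12$, $\gamma_3=1$, $H_k=-2q'(x^k)^2$, and $d^k=\delta_k$. Then $p_k=w(x^k)\delta_k$ is positive and at least $\chi(x^k)\delta_k$. So the steps give sufficient decrease, and (i) and (ii) fail. As $f$ has no stationary point, Theorem \ref{thm:TR} and Lemma \ref{lem:cluster} show that the iterates are unbounded. The radii are nonincreasing powers of $\frac12$, and $x^k\in\delta_k\mathbb Z$ by induction, so the iterates visit every positive integer. Since $\chi(4^j)\ge-\Delta f(4^j;1)\ge\frac34$ for all $j\ge1$, alternative (iii) fails as well.
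\end{remark}

\begin{corollary}
In the setting of Theorem \ref{thm:TR}, all cluster points of an infinite sequence of iterates are stationary.
\end{corollary}

\begin{proof}
If $\bar x$ is a cluster point, then $\lim f(x^k)\ge f(\bar x)>-\infty$ by lower semicontinuity. So (iii) holds, and Lemma \ref{lem:cluster} applies with $\eta=1$ to a subsequence converging to $\bar x$.
\end{proof}

\end{document}
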